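\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic,hyperref}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{exm}[thm]{Example}
\newtheorem{defi}[thm]{Definition}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Nm}{\mathcal{N}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\adj}{adj}

\title[Sampling singular zeros]{Sampling singular zeros of integer polynomial systems in time polynomial in the size and the depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a randomized algorithm that approximates singular zeros without a starting point or a rank tolerance. Given a square system with integer coefficients and a bound $R$, it follows one random homotopy path. Except with probability $\varepsilon$, it returns $p$ correct bits of the endpoint whenever this endpoint is an isolated zero of depth less than $R$. Its worst-case bit complexity is polynomial in the input size, $R$, $p$ and $1/\varepsilon$, whatever the multiplicity, the winding number and the conditioning. The path ends at a given zero of multiplicity $\mu$ with probability $\mu/D$, where $D$ is the B\'ezout number, so a large multiplicity becomes an advantage. We show that an isolated zero of depth $\rho$ and breadth $\kappa$ can be found exactly, with high probability, in time polynomial in the input size and $\min\{(\rho+1)D/\mu,\,D/2^{\kappa}\}$. Its multiplicity can be estimated to relative error $\varepsilon$ in time polynomial in the input size, $1/\varepsilon$ and given bounds on $\rho$ and $D/\mu$. In contrast, computing the multiplicity exactly is $\#\mathrm P$-hard, even for deflation-one zeros of linear depth with $\mu\ge 2D/3$.
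\end{abstract}

\keywords{singular zero, multiplicity, homotopy continuation, endgame, bit complexity}

\maketitle

\section{Introduction}

Let $f=[f_1,\ldots,f_n]^\top$ be a square polynomial system, and let $\xi\in\CC^n$ be an isolated zero at which the Jacobian $Df(\xi)$ has corank $\kappa\geq1$. Newton's method loses its quadratic convergence at such a zero. Lee, Li and Zhi \cite{LLZ23} recover it by a two-step iteration when $\xi$ is \emph{deflation-one}, that is, when a single step of the deflation of \cite{LVZ06} makes $\xi$ regular. Their iteration uses only matrices of size at most $n$, although the multiplicity $\mu$ of $\xi$ is at least $2^\kappa$.

Like other refinement methods, it assumes a sufficiently good approximation of $\xi$ and a suitable rank tolerance. The usual source of an approximation is a homotopy whose parameter $t$ tends to $0$. Here the exponential cost seems to come back. The number of paths is the B\'ezout number $D$. The winding number of a path can be as large as $\mu$. Moreover, root bounds only guarantee that a path shows its asymptotic behavior once $|t|$ is doubly exponentially small.

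The test systems of \cite{LLZ23} suggest another point of view. In the running example of that paper, the singular zero absorbs four of the eight paths. In the family used for the timings, it absorbs all of them. A randomly chosen path is therefore likely to lead to the singular zero, and the question is whether one can afford to follow it to the end. This paper shows that one can, for every integer system and for all but an $\varepsilon$-fraction of the paths, at a cost polynomial in the input size, $1/\varepsilon$ and the depth of the isolated endpoint. No hypothesis on the number of deflation steps is needed.

\subsection*{Outline of results}
Let $f\in\ZZ[X_1,\ldots,X_n]^n$ have size $s$ (Definition~\ref{def:size}) and B\'ezout number $D$. The system may have zeros at infinity and components of positive dimension. All running times are worst-case bit complexities, and all probabilities refer to the random choices of the algorithm.

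Write $|t|=e^{-y}$, and let $v(y)$ be the velocity of a path with respect to $y$. The quotients $-y^{-1}\log|v_i(y)|$ tend to Puiseux exponents of the path. In Theorem~\ref{thm:settle}, we show that they settle early: the fraction of paths on which one of them crosses a given interval of length $\beta$ after time $b$ is at most $s^{O(1)}/(\beta b)$. This estimate is the core of the paper, and it leads to three results.

\begin{enumerate}
\item \emph{Sampling} (Theorem~\ref{thm:main}). One random path can be followed in time polynomial in $s$, $R$, $p$ and $1/\varepsilon$, with the following guarantee outside an event of probability $\varepsilon$. Any returned point is within $2^{-p}$ of a true zero, and a point is returned whenever the path ends at an isolated zero of depth less than $R$. In particular, if $n$ integer forms have finitely many common zeros in $\mathbb P^n$, all of depth less than $R$, then one of these zeros can be approximated within this time bound (Corollary~\ref{cor:projective}).
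\item \emph{Exact computation} (Theorem~\ref{thm:exact}). Given $K$, we compute in time polynomial in $s$ and $K$ a list of exact zeros. With high probability it contains every isolated zero whose multiplicity $\mu$, depth $\rho$ and breadth $\kappa$ satisfy
\[
\max\left\{\frac{\mu}{\rho+1},\,2^{\kappa-1}\right\}\ge \frac DK .
\]
For quadratic systems, all isolated zeros with $\operatorname{rank}Df(\xi)\le r$ are thus found in time $2^{O(r)}s^{O(1)}$ (Corollary~\ref{cor:quadratic}).
\item \emph{Multiplicity and isolation} (Theorem~\ref{thm:mult}). Let $\mu\geq D/K$. The other isolated zeros in a ball of radius $\exp(-s^{O(1)}K^2/\varepsilon)$ around $\xi$ have total multiplicity at most $\varepsilon\mu$. If also $\rho<R$, then $\mu$ can be estimated to relative error $\varepsilon$ in time polynomial in $s$, $K$, $R$ and $1/\varepsilon$. The exact versions of both problems are hard, already for deflation-one zeros (Example~\ref{exm:hard}). This bears on the cluster isolation problem raised in \cite{LLZ23}.
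\end{enumerate}
These results do not give a fast way to reach a \emph{prescribed} zero whose share $\mu/D$ is exponentially small. The polynomials in our bounds have large degree, and we make no claim about practical performance.

\subsection*{Related works}
Local methods for general singular zeros include deflation \cite{LVZ06,DZ05,HMS17,GY20}, the iteration of Lecerf \cite{Lec02}, whose cost bound is roughly quadratic in $\mu$, and the certified iteration of \cite{MMS23}, which refines the multiplicity structure together with the zero. Zeros in a cluster are counted in \cite{BS17,BLL23}. All of these methods start from a good approximation. Global symbolic solvers such as \cite{Can90,GLS01} do not, but their cost is governed by $D$ or by the degrees of intermediate varieties, which are in general exponential in $n$. We are not aware of an earlier general solver whose cost bound decreases as the multiplicity grows.

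Endgames for singular endpoints go back to Morgan, Sommese and Wampler \cite{MSW91}. Huber and Verschelde \cite{HV98} estimate Puiseux exponents from logarithms of coordinates, and the quotients above are a variant of theirs. Recent work includes a superlinear endgame for corank one \cite{KKZ26} and spiral endgames \cite{CHW26}. Endgames are analyzed for $t$ sufficiently close to $0$. Theorem~\ref{thm:settle} quantifies how close is enough to approximate the endpoints of most paths.

Following a single path in average or smoothed polynomial time is the subject of Smale's 17th problem \cite{BP11,BC11,Lai17}; see \cite{JLR26} for recent work on structured inputs. Beltr\'an and Pardo \cite{BP11} showed that their random path samples the zeros of a nonsingular system uniformly. These analyses concern random inputs, which are nonsingular with probability one.

We also borrow several ideas. Choosing a sector that avoids critical values is a device of Shub and Smale in one variable \cite{SS86}. Predictors of high order, with steps limited by the nearest singularity, are used in \cite{TVV20}. The proof of Theorem~\ref{thm:settle} combines the length--area method \cite{Ahl73} with Jensen's formula for integer polynomials. The lowest coefficient of a perturbed resultant comes from Canny \cite{Can90}, and Theorem~\ref{thm:mult}(1) is an aggregate separation bound in the spirit of \cite{EMT20}.

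\subsection*{Structure of the paper}
Section~\ref{sec:prelim} fixes the local invariants, the input model and the homotopy. Section~\ref{sec:paths} describes the paths that end at a singular zero and proves the main estimate. The sampling algorithm is analyzed in Section~\ref{sec:alg}, and Section~\ref{sec:heavy} applies it to zeros of large multiplicity.

\section{Preliminaries}\label{sec:prelim}

Throughout, $\|\cdot\|$ is the maximum norm on $\CC^n$, and $\|Q\|_1$ is the sum of the absolute values of the coefficients of a polynomial $Q$. We write $\log^+=\max\{0,\log\}$.

\subsection{Multiplicity structure}
Let $\xi$ be an isolated zero of $f$. Let $\mathcal O$ be the ring of convergent power series at $\xi$, let $\mm$ be its maximal ideal, and let $I_f\subset\mathcal O$ be generated by $f$. The \emph{breadth}, \emph{depth} and \emph{multiplicity} of $\xi$ are
\[
\kappa=\dim\ker Df(\xi),\qquad \rho=\min\{k\mid \mm^{k+1}\subset I_f\},\qquad \mu=\dim\mathcal O/I_f .
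\]
They agree with the constants defined through the local dual space in \cite{DZ05,LLZ23}. We need one more invariant, modeled on the mixed multiplicities of Teissier \cite{Tei73}.

\begin{defi}
The \emph{sectional multiplicity} $\nu$ of $\xi$ is the minimum of $\dim\mathcal O/(h_1,\ldots,h_n)$ over all $h_1,\ldots,h_{n-1}\in I_f$ and $h_n\in\mm$.
\end{defi}

\begin{lem}\label{lem:nu}
We have $\max\{\mu/(\rho+1),\,2^{\kappa-1}\}\le\nu\le\mu$.
\end{lem}
\begin{proof}
Taking $h=f$ gives $\nu\le\mu$. Let $h$ attain the minimum. The ideal $(h_1,\ldots,h_{n-1},h_n^{\rho+1})$ is contained in $I_f$ and has colength $(\rho+1)\nu$, so $(\rho+1)\nu\ge\mu$. The first $n-1$ rows of $Dh(\xi)$ lie in the row space of $Df(\xi)$, so $Dh(\xi)$ has rank at most $n-\kappa+1$. After an invertible linear change of the equations, at least $\kappa-1$ of them have order at least two. A multiplicity is at least the product of the orders of the equations \cite[Corollary~12.4]{Ful98}.
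\end{proof}

\begin{exm}\label{exm:kss}
Consider the system
\[
f_i=X_i^2-2X_i+X_1+\cdots+X_n-n+1,\qquad i=1,\ldots,n,
\]
which for $n=3$ is the running example of \cite{LLZ23}. Its leading forms are $X_1^2,\ldots,X_n^2$, so all its zeros are isolated. At $\xi=[1,\ldots,1]^\top$, every entry of the Jacobian equals $1$. Hence $\kappa=n-1$ and $\nu\ge2^{n-2}$, which is a quarter of the B\'ezout number.
\end{exm}

\subsection{The total degree homotopy}

\begin{defi}\label{def:size}
A system $f\in\ZZ[X_1,\ldots,X_n]^n$ with degree bounds $d_i\ge\max\{1,\deg f_i\}$ has \emph{size} $s\ge2$ if $n,d_1,\ldots,d_n\le s$ and $f$ is given by a division-free straight-line program over $\ZZ$ with at most $s$ steps, in which every intermediate result $Q$ satisfies $\deg Q\le s$ and $\|Q\|_1\le2^s$. The \emph{B\'ezout number} is $D=d_1\cdots d_n$.
\end{defi}

For a system given as a list of monomials, $s$ is polynomial in the bit length of the list and the degrees. The letter $\Lambda$ will stand for $s^C$, where $C$ is an absolute constant that may differ between occurrences. When $\Lambda$ appears in the choice of a parameter, $C$ is taken large enough with respect to all earlier choices.

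Put $A=2^{s+5}s$ and $g_i=A(X_i^{d_i}-1)$, and define
\[
H=f-t\,g,\qquad J=\det D_XH,\qquad N=-t\,\adj(D_XH)\cdot g .
\]
Let $\Omega$ be the set of the $D$ zeros of $g$. Let $c\in\ZZ[t]$ be the resultant of the parts of degree $d_1,\ldots,d_n$ in $X$ of $H_1,\ldots,H_n$. When $c(t)\ne0$, the system $H(\cdot,t)$ has exactly $D$ zeros in $\CC^n$, counted with multiplicity. We denote them by $x^{(1)}(t),\ldots,x^{(D)}(t)$.

\begin{lem}\label{lem:start}
Let $|t|\ge1$. Then $c(t)\neq0$, all zeros of $H(\cdot,t)$ are simple, and each of the disjoint polydiscs $\|x-\omega\|\le1/(8s)$, $\omega\in\Omega$, contains one of them. This zero is the fixed point of the map $\Theta$ given by
\[
\Theta_i(x)=x_i+\frac{H_i(x,t)}{tA\,d_i\,\omega_i^{d_i-1}},
\]
which is a $\frac12$-contraction of the polydisc.
\end{lem}
\begin{proof}
A common zero of the leading parts with $\|x\|=|x_i|=1$ would give $|t|A\le2^s$, so $c(t)\ne0$. On the polydisc, the row sums of $|D\Theta|$ are at most $e^{1/8}-1+e^{1/8}/32<1/2$. Also $\|\Theta(\omega)-\omega\|\le1/(32s)$. Thus $\Theta$ maps the polydisc into itself, and its fixed point is a simple zero. Distinct points of $\Omega$ are at distance at least $4/s$, so this accounts for all $D$ zeros.
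\end{proof}

The integrality of $f$ enters through the next lemma, in which $T$ is a new variable.

\begin{lem}\label{lem:norm}
Let $Q$ be one of the polynomials $1$, $J$, $T-X_i$ and $TJ-N_i$. Then
\[
\Nm(Q)=c(t)^{s^2}\prod_{j=1}^D Q\big(x^{(j)}(t),t,T\big)
\]
is a nonzero polynomial in $\ZZ[t,T]$ of degree at most $\Lambda D$, and $\log\|\Nm(Q)\|_1\le\Lambda D$.
\end{lem}
\begin{proof}
Each $Q$ has degree at most $s^2$ in $X$ and at most $s$ in $t$, and $\log\|Q\|_1\le\Lambda$. By Poisson's formula \cite[Chapter~3, \S3]{CLO05}, $\Nm(Q)$ is, up to sign, the resultant of $H_1,\ldots,H_n,Q$ homogenized to degrees $d_1,\ldots,d_n,s^2$. This resultant is an integer polynomial, homogeneous of degree $s^2D/d_i$ in the coefficients of $H_i$ and of degree $D$ in those of $Q$. This gives the degree bound, and $\Nm(Q)\ne0$ by Lemma~\ref{lem:start}.

For forms $F_0,\ldots,F_n$ of degrees $k_i$ with $\|F_i\|_1\le1$, we have $|\Res(F_0,\ldots,F_n)|\le1$ (compare \cite{Som04}). Indeed, $\Res(zX_0^{k_0}-F_0,\ldots,zX_n^{k_n}-F_n)$ is monic in $z$, and the largest coordinate of a common zero shows that all its roots satisfy $|z|\le1$. By homogeneity, $|\Nm(Q)|\le e^{\Lambda D}$ for $|t|=|T|=1$. The same bound then holds for each of its at most $(\Lambda D+1)^2$ coefficients.
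\end{proof}

Put $\Delta=\Nm(J)$. Away from the roots of $c\Delta$, the $D$ zeros are simple and locally analytic in $t$. For all but finitely many $\theta\in[0,2\pi)$, the ray
\[
t=e^{\ii\theta-y},\qquad y\in\mathbb R,
\]
avoids these roots. The zero near $\omega\in\Omega$ at $y=0$ then continues to a \emph{path} $x(y)$, whose \emph{velocity} is
\begin{equation}\label{eq:velocity}
v=\frac{dx}{dy}=-t\,(D_XH)^{-1}\cdot g=\frac NJ .
\end{equation}
A \emph{random path} is obtained by choosing $\theta$ and $\omega$ uniformly and independently. For a fixed $\theta$, the $D$ paths run through all zeros of $H(\cdot,t)$ at every $y$. Hence an expectation at time $y$ is a mean over the circle $|t|=e^{-y}$ of an average over the $D$ zeros.

\section{Characterizing the paths to a singular zero}\label{sec:paths}

Near $t=0$, the paths are the $D$ Puiseux series solutions of $H=0$. If a path converges in $\CC^n$ as $y\to\infty$, its \emph{endpoint} $\xi$ is a zero of $f$. Its \emph{exponent} is then
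\[
\alpha=\min_i\ord_t(x_i-\xi_i)\in(0,\infty].
\]
The list of endpoints and exponents does not depend on $\theta$. We first relate it to the multiplicity structure.

\begin{lem}\label{lem:exponents}
Exactly $\mu$ paths end at an isolated zero $\xi$. Their exponents $\alpha_1,\ldots,\alpha_\mu$ satisfy
\[
\alpha_j\ge\frac1{\rho+1}\qquad\text{and}\qquad\sum_{j=1}^\mu\min\{1,\alpha_j\}\ge\nu .
\]
\end{lem}
\begin{proof}
Since $\xi$ is isolated, $H_1,\ldots,H_n,t$ is a regular sequence in $\CC\{X-\xi,t\}$. Hence $\mathcal R=\CC\{X-\xi,t\}/(H)$ is free of rank $\mu$ over $\CC\{t\}$. The fibers over small $t\ne0$ are reduced, so exactly $\mu$ paths end at $\xi$. Along each of them $f=tg=O(|t|)$. As $(X_i-\xi_i)^{\rho+1}\in I_f$, the first inequality follows.

Let $\ell$ be a generic linear form in $X-\xi$. Multiplication by $t-\ell$ on $\mathcal R$ has determinant $\prod_j\big(t-\ell(x^{(j)}(t))\big)$, where the product runs over these $\mu$ paths. Its order is $\sum_j\min\{1,\alpha_j\}$. This order equals $\dim\mathcal R/(t-\ell)$, which is the multiplicity of the system $f-\ell g$ at $\xi$.

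Add a small constant to $g_1$ to obtain $\tilde g$ with $\tilde g_1(\xi)\ne0$. The multiplicity at $\xi$ does not increase under a small perturbation. The ideal of $f-\ell\tilde g$ is generated by $f_1-\ell\tilde g_1\in\mm$ and the $n-1$ elements $\tilde g_1f_i-\tilde g_if_1\in I_f$ for $i\ge2$. Its colength is therefore at least $\nu$.
\end{proof}

Lemma~\ref{lem:exponents} is asymptotic, and it does not say when a path begins to obey its exponent. To study this, define the \emph{observed exponents}
\[
a_i(y)=-\frac{\log|v_i(y)|}{y},\qquad y>0,\quad i=1,\ldots,n .
\]
We put $a_i=\infty$ if $v_i$ vanishes identically on the path. After discarding finitely many more values of $\theta$, every other $v_i$ has no zero on the path, and $a_i$ is smooth. On a convergent path of exponent $\alpha$, differentiating the Puiseux series gives $\lim_{y\to\infty}a_i(y)\ge\alpha$ for all $i$.

We say that a path \emph{crosses} a closed interval $I$ \emph{after} $b$ if $I\subset a_i([b,\infty))$ for some $i$. The advantage of the velocity over the difference $x-\xi$ is that \eqref{eq:velocity} does not involve the unknown endpoint.

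\begin{thm}\label{thm:settle}
Let $f$ be an integer system of size $s$, let $b>0$, and let $I\subset\mathbb R$ be a compact interval of length $\beta\ge1/b$. A random path crosses $I$ after $b$ with probability at most $\Lambda/(\beta b)$.
\end{thm}
\begin{proof}
Since $n\le s$, it suffices to treat one index $i$. Write $a=a_i$, and let $v^{(j)}(t)$ be the value of $N_i/J$ at the $j$-th zero. By Lemma~\ref{lem:norm},
\[
P(t,T)=\Nm(TJ-N_i)=\Delta(t)\prod_{j=1}^D\big(T-v^{(j)}(t)\big)
\]
is a nonzero integer polynomial with $\log\|P\|_1\le\Lambda D$.

\emph{Step 1: a potential with bounded means.} Fix $\lambda\in\mathbb R$. Let $w_\lambda$ be the minimum of $k+\lambda l$ over the monomials $t^kT^l$ of $P$. For $0<|t|<1$ outside a finite set, put
\[
V(t)=\log|\Delta(t)|+\frac12\sum_{j=1}^D\log\big(|t|^{2\lambda}+|v^{(j)}(t)|^2\big)-w_\lambda\log|t| .
\]
Let $W(t)$ be the mean of $\log\big(|t|^{-w_\lambda}|P(t,T)|\big)$ over the circle $|T|=|t|^\lambda$. Jensen's formula gives $W\le V\le W+D$. By the choice of $w_\lambda$, we have $W\le\log\|P\|_1$. Hence
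\begin{equation}\label{eq:upper}
V(t)\le\Lambda D .
\end{equation}

The mean of $W$ over $|t|=r$ is the logarithm of the Mahler measure of $r^{-w_\lambda}P(rt,r^\lambda T)$. The Mahler measure of a polynomial is at least the modulus of the coefficient at any vertex of its Newton polygon. To see this, use a monomial substitution in $\mathrm{GL}_2(\ZZ)$ to make that vertex the lexicographically smallest exponent, and apply Jensen's formula twice. The minimum $w_\lambda$ is attained at a vertex, and there the coefficient of the rescaled polynomial is a nonzero integer. Therefore
\begin{equation}\label{eq:lower}
\frac1{2\pi}\int_0^{2\pi}V(re^{\ii\theta})\,d\theta\ge0\qquad\text{for all }0<r<1 .
\end{equation}

\emph{Step 2: an energy bound.} Let $\phi(u)=\frac12\log(1+e^{2u})$, so that $\phi''(u)=1/(2\cosh^2u)$. Locally, outside a finite set, $V$ is a harmonic function plus $\sum_j\phi(u_j)$. Here the functions
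\[
u_j=\log|v^{(j)}|-\lambda\log|t|
\]
are harmonic, and the branches with $v^{(j)}\equiv0$ are omitted. The Laplacian of $V$ is thus $\sum_j\phi''(u_j)|\nabla u_j|^2\ge0$. By \eqref{eq:upper}, $V$ extends to a subharmonic function on the unit disc \cite[\S3.6]{Ran95}.

Let $\sigma$ be the Riesz measure of $V$, that is, its Laplacian divided by $2\pi$. For $r<r'<1$, the means of $V$ over the circles of radii $r'$ and $r$ differ by
\[
\int_{|t|<r'}\log\frac{r'}{\max\{r,|t|\}}\,d\sigma .
\]
By \eqref{eq:upper} and \eqref{eq:lower}, this is at most $\Lambda D$. Letting $r\to0$ and $r'\to1$ gives $\int\log(1/|t|)\,d\sigma\le\Lambda D$. We pass to the conformal coordinates $(y,\theta)$, keep only the derivative in $y$, and divide by $D$. The result is
\begin{equation}\label{eq:energy}
\EE\int_0^\infty y\,\phi''(u)\Big(\frac{du}{dy}\Big)^2dy\le\Lambda,\qquad u=y\,\big(\lambda-a(y)\big),
\end{equation}
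where paths with $v_i\equiv0$ contribute zero. The bound does not depend on $\lambda$.

\emph{Step 3: averaging over $\lambda$.} Integrate \eqref{eq:energy} over all $\lambda$ within distance $\beta$ of $I$. Fix $y\ge b$ with $a(y)\in I$. Since $1/y\le\beta$, the variable $u$ covers $[-1,1]$ as $\lambda$ varies. Moreover $y\,d\lambda=du$, and the derivative of $u$ in $y$ is $u/y-ya'(y)$. As $\phi''$ is even, the integral over $\lambda$ at this $y$ is at least
\[
\int_{-1}^1\phi''(u)\Big(\frac uy-ya'(y)\Big)^2du\ \ge\ \tanh(1)\,y^2a'(y)^2 .
\]
Consequently, the random variable
\[
\mathcal E=\int_{\{y\ge b,\ a(y)\in I\}}y^2a'(y)^2\,dy
\]
satisfies $\EE\,\mathcal E\le\Lambda\beta$. If $I\subset a([b,\infty))$, there is an interval $[y_1,y_2]\subset[b,\infty)$ on which $a$ stays in $I$ and passes from one end of $I$ to the other. By the Cauchy--Schwarz inequality,
\[
\beta^2\le\Big(\int_{y_1}^{y_2}|a'|\,dy\Big)^2\le\mathcal E\int_b^\infty\frac{dy}{y^2}=\frac{\mathcal E}b .
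\]
Markov's inequality bounds the probability of this event by $\Lambda/(\beta b)$.
\end{proof}

\section{The sampling algorithm}\label{sec:alg}

By Theorem~\ref{thm:settle}, it is enough to follow a random path up to a polynomially large time $b$. At that time the condition number can be exponentially large, so we cannot use steps proportional to its inverse. Instead, we show that most paths are analytic in a strip of inverse polynomial width, and we use a predictor of high order.

\subsection{Conditioning along a path}
The zeros of $H(\cdot,t)$ form a $D$-sheeted covering of the complement of the roots of $c\Delta$. It extends to a branched covering $t\colon\mathcal X\to\mathbb P^1$, where $\mathcal X$ is a compact, possibly disconnected Riemann surface on which the coordinates $x_i$ are meromorphic \cite[\S8]{For81}. We call a point $\zeta\in\mathcal X$ with $t(\zeta)\in\CC$ \emph{special} if it is a pole of some $x_i$ or a zero of $J$. Let $r_\zeta$ be the ramification index of $t$ at $\zeta$. By the implicit function theorem, every ramification point over $\CC$ is special.

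\begin{lem}\label{lem:special}
The sum of $r_\zeta$ over the special points is at most $\Lambda D$.
\end{lem}
\begin{proof}
Let $o_\zeta\ge0$ be the largest pole order of a coordinate at $\zeta$. By Lemma~\ref{lem:start}, all these poles lie over finite values of $t$. Since $\Nm(T-X_i)$ is a polynomial, Gauss's lemma bounds the total pole order of $x_i$ over $t_0$ by $\ord_{t_0}c^{s^2}$. Hence $\sum_\zeta o_\zeta\le\Lambda D$. The function $J$ therefore has at most $\Lambda D$ poles, including those over $t=\infty$. By Lemma~\ref{lem:start}, it does not vanish identically on any component, so it has at most $\Lambda D$ zeros. It remains to prove that, at every special point,
\[
r_\zeta\le2\max\{0,\ord_\zeta J\}+s^2o_\zeta .
\]
We use the identity $J\,dx=\adj(D_XH)\cdot g\,dt$, in which $\ord_\zeta dt=r_\zeta-1$.

If $o_\zeta>0$, take a coordinate with a pole of order $o_\zeta$. Then $\ord_\zeta J-o_\zeta-1\ge-s^2o_\zeta+r_\zeta-1$, as required.

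If $o_\zeta=0$, then $J(\zeta)=0$. Put $k=\min_i\ord_\zeta(x_i-x_i(\zeta))$, so that $\ord_\zeta J\ge\min\{k,r_\zeta\}$. This settles the case $k\ge r_\zeta$. If $k<r_\zeta$, the identity gives $\ord_\zeta J\ge r_\zeta-k$. Adding the two bounds yields $2\ord_\zeta J\ge r_\zeta$.
\end{proof}

\begin{lem}\label{lem:strip}
Let $b\ge1$ and $0<\varepsilon<1$, and put $w=\varepsilon/\Lambda$ and $B=\Lambda b^2/\varepsilon^3$. With probability at least $1-\varepsilon/2$, a random path extends analytically to the strip $|\operatorname{Im}y|<w$ and satisfies
\[
\|x\|\le e^B\qquad\text{and}\qquad|J|\ge e^{-B}
\]
at all points within distance $w/2$ of $[-1,b]$.
\end{lem}
\begin{proof}
The strip corresponds to the sector $|\arg t-\theta|<w$, which is simply connected. Call $\omega$ \emph{good} if the component of the preimage of this sector that contains its path has no special point. Such a component has degree one, and on it $x$ is analytic and $J\neq0$.

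Consider a component of degree $k$ that does contain a special point. The Riemann--Hurwitz formula gives $\sum(r_\zeta-1)\ge k-1$, and hence $k\le\sum r_\zeta$, where both sums run over its special points. Each special point lies over the sector with probability at most $w/\pi$. By Lemma~\ref{lem:special} and the choice of $w$, the probability that $\omega$ is not good is at most $\varepsilon/4$.

Next, put $\Psi=\sum_i\log^+|x_i|+\log^+(1/|J|)$. We claim that, for real $y\ge-2$, the mean of $\sum_j\Psi(x^{(j)}(t),t)$ over $|t|=e^{-y}$ is at most $\Lambda D(1+|y|)$. By Jensen's formula, the mean of $\log|Q|$ over this circle is at least $-|y|\deg Q$ for every nonzero $Q\in\ZZ[t]$. Lemma~\ref{lem:norm}, together with Jensen's formula in $T$, gives for $|t|\le e^2$
\[
\sum_j\log^+|x_i^{(j)}|\le\Lambda D-\log|c^{s^2}|,\qquad
-\sum_j\log|J(x^{(j)},t)|\le\Lambda D-\log|\Delta| .
\]
Finally, $\log^+(1/|J|)=\log^+|J|-\log|J|$ and $\log^+|J|\le\Lambda\big(1+\sum_i\log^+|x_i|\big)$. This proves the claim.

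For a good $\omega$, the function $\Psi$ is nonnegative and subharmonic on the strip. Its supremum within distance $w/2$ of $[-1,b]$ is thus at most $4/(\pi w^2)$ times its integral over the rectangle $[-2,b+1]\times(-w,w)$. By the claim, for every $\theta$ the sum of these suprema over all good $\omega$ is at most $\Lambda Db^2/w^2$. By the choice of $B$, at most $\varepsilon D/4$ of them exceed $B$.
\end{proof}

We can now state the algorithm. The binary digits of $\theta/2\pi$ are drawn as they are needed.

\begin{algorithm}[H]
\caption{Sampling a zero}\label{alg}
\begin{algorithmic}[1]
\REQUIRE an integer system $f$ of size $s$; integers $R,p\ge1$; a rational number $0<\varepsilon<1$
\ENSURE a point $\hat x\in\QQ(\ii)^n$, or \textsc{fail}
\STATE put $m=\lceil\Lambda(p+R+1/\varepsilon)\rceil$ and $b=5Rm$; take $w$ and $B$ from Lemma~\ref{lem:strip}; put $q=\lceil\Lambda B\rceil$ and $\tau=1/\lceil4q/w\rceil$; work with $3q$ bits after the binary point.
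\STATE choose $\theta$ and $\omega$ at random.
\STATE for $-q<l\le0$, iterate $\Theta$ to obtain $\hat x_l$ within $4^{-q}$ of $x(l\tau)$.
\STATE for $l=1,\ldots,b/\tau$, obtain $\hat x_l$ by $q+1$ Newton steps for $H(\cdot,e^{\ii\theta-l\tau})$, starting from
\[
\tilde x_l=\sum_{k=1}^q(-1)^{k-1}\binom qk\hat x_{l-k}.
\]
\STATE put $\hat x=\hat x_{b/\tau}$, and evaluate \eqref{eq:velocity} at $\hat x$ to obtain $\hat v$.
\STATE return $\hat x$ if $\|\hat v\|\le12^{-m}$, and \textsc{fail} otherwise.
\end{algorithmic}
\end{algorithm}

The algorithm also returns \textsc{fail} if it meets a singular matrix or an iterate of norm greater than $4^{\lceil B\rceil}$.

\subsection{Polynomial running time}

\begin{thm}\label{thm:main}
For every integer system $f$ of size $s$, Algorithm~\ref{alg} runs in time polynomial in $s$, $R$, $p$ and $1/\varepsilon$. Its path ends at any given isolated zero of multiplicity $\mu$ with probability $\mu/D$. Outside an event of probability at most $\varepsilon$, the following statements hold.
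\begin{enumerate}
\item If a point $\hat x$ is returned, then the path converges to a zero $\xi$ of $f$, and $\|\hat x-\xi\|\le2^{-p}$.
\item If the path converges with exponent at least $1/R$, then a point is returned. In particular, this is the case if the path ends at an isolated zero of depth less than $R$.
\end{enumerate}
\end{thm}

We deduce the theorem from Theorem~\ref{thm:settle} and the next lemma.

\begin{lem}\label{lem:track}
On the event of Lemma~\ref{lem:strip}, Algorithm~\ref{alg} reaches step 6 with $\|\hat x-x(b)\|\le e^{-b}$ and $\|\hat v-v(b)\|\le e^{-b}$.
\end{lem}
\begin{proof}
Let $y\in[0,b]$. On the unit ball around $x(y)$, the system $H$ and its derivatives of order at most two are bounded by $e^{\Lambda B}$. By Cramer's rule, so is $(D_XH)^{-1}$ at $x(y)$. Hence there is $\Gamma=e^{\Lambda B}$ such that the following holds within distance $1/\Gamma$ of $x(y)$. A Newton step is defined and divides the distance to $x(y)$ by at least $4$. Moreover, perturbing the point and $t$ by $\delta\le1/\Gamma$ changes the result of this step, and the value of \eqref{eq:velocity}, by at most $\Gamma\delta$. We take $q$ so large that $2^q\ge8e^B\Gamma$.

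We show by induction that $\|\hat x_l-x(l\tau)\|\le4^{-q}$. For $l\le0$, step 3 achieves this in $O(q)$ iterations by Lemma~\ref{lem:start}. Let $l\geq1$. All nodes lie in $[-1,b]$, where Cauchy's estimate bounds the $q$-th derivative of $x$ by $q!\,(2/w)^qe^B$. The $q$-th finite difference of $x$ with step $\tau$ is therefore at most $(2q\tau/w)^qe^B\le2^{-q}e^B$. It follows that
\[
\|\tilde x_l-x(l\tau)\|\le2^{-q}e^B+2^q\cdot4^{-q}\le\frac1{4\Gamma} .
\]
A rounded Newton step turns an error $\delta\le1/\Gamma$ into one of at most $\delta/4+4^{-q}/2$. After $q+1$ steps, the error is at most $4^{-q}$, which completes the induction. The final errors in $\hat x$ and $\hat v$ are at most $2\Gamma4^{-q}\le e^{-B}\le e^{-b}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The parameters $b$, $B$, $q$ and $1/\tau$ are polynomial in $s$, $R$, $p$ and $1/\varepsilon$. All iterates have polynomial bit length. By Definition~\ref{def:size}, so do the values that arise in evaluating $f$ and $Df$ at them. This proves the time bound. The distribution of the endpoint is given by Lemma~\ref{lem:exponents}.

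Put $\beta=1/(5R)$, so that $\beta b=m$. By Theorem~\ref{thm:settle} and the choice of $m$, the path crosses $[\beta,2\beta]$ or $[3\beta,4\beta]$ after $b$ with probability at most $\varepsilon/2$. We exclude this event and the complement of the event of Lemma~\ref{lem:strip}.

Suppose that $\hat x$ is returned. Then $\|v(b)\|\le12^{-m}+e^{-5m}\le e^{-2m}$, so $a_i(b)\ge2\beta$ for all $i$. Since $[\beta,2\beta]$ is not crossed, $\|v(y)\|\le e^{-\beta y}$ for all $y\ge b$. The path therefore converges to a point $\xi$, which is a zero of $f$, and
\[
\|\hat x-\xi\|\le e^{-b}+\int_b^\infty e^{-\beta y}\,dy=e^{-b}+5Re^{-m}\le2^{-p}.
\]

Suppose now that the path converges with exponent at least $1/R=5\beta$. Then every $a_i(y)$ exceeds $4\beta$ for large $y$. Since $[3\beta,4\beta]$ is not crossed, $a_i(b)>3\beta$ for all $i$. Hence $\|\hat v\|\le e^{-3m}+e^{-5m}\le12^{-m}$, and $\hat x$ is returned. The assertion on the depth follows from Lemma~\ref{lem:exponents}.
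\end{proof}

\begin{cor}\label{cor:projective}
Let $n$ integer forms in $X_0,\ldots,X_n$ be given as in Definition~\ref{def:size}. Suppose that they have finitely many common zeros in $\mathbb P^n$, all of depth less than a given $R$. Then a point within projective distance $2^{-p}$ of a zero can be computed, with probability at least $1-\varepsilon$, in time polynomial in $s$, $R$, $p$ and $1/\varepsilon$.
\end{cor}
\begin{proof}
Choose $k_1,\ldots,k_n$ uniformly in $\{1,\ldots,\lceil2D/\varepsilon\rceil\}$. With probability at least $1-\varepsilon/2$, the form $X_0+\sum k_iX_i$ vanishes at none of the at most $D$ zeros. Substitute $X_0=1-\sum k_iX_i$. Since $\log D\le s\log s$, the resulting affine system has polynomial size. Its zeros have the same depths as before, and their total multiplicity is $D$. By Lemma~\ref{lem:exponents}, every path ends at one of them. Apply Theorem~\ref{thm:main} with $\varepsilon/2$, after increasing $p$ by $O(\log(nD/\varepsilon))$ to account for the change of coordinates.
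\end{proof}

\section{Zeros of large multiplicity}\label{sec:heavy}

\subsection{Exact computation}
We represent an algebraic point \emph{exactly} by an algebraic number $\gamma$, given by its minimal polynomial and an isolating disc, together with expressions of the coordinates as rational polynomials in $\gamma$. For a general zero, this description has exponential length. For a zero of large multiplicity it is short.

Let $Q_i\in\ZZ[T]$ be the coefficient of the lowest power of $t$ in $\Nm(T-X_i)$. Then $\deg Q_i\le D$ and $\log\|Q_i\|_1\le\Lambda D$. The lowest term in $t$ of a product is the product of the lowest terms. Hence
\begin{equation}\label{eq:divides}
\prod_\eta(T-\eta_i)\quad\text{divides}\quad Q_i ,
\end{equation}
where $\eta$ runs over the endpoints of the convergent paths, with repetitions.

\begin{lem}\label{lem:height}
Let $\xi$ be an isolated zero with $\mu\ge D/K$. Then $[\QQ(\xi):\QQ]\le K$, and the minimal polynomial $\chi_i\in\ZZ[T]$ of each $\xi_i$ has Mahler measure $M(\chi_i)\le e^{\Lambda K}$.
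\end{lem}
\begin{proof}
The point $\xi$ is algebraic, and its conjugates are isolated zeros of the same multiplicity. Each of them absorbs $\mu$ of the $D$ paths, so there are at most $K$. By \eqref{eq:divides} and Gauss's lemma, $\chi_i^\mu$ divides $Q_i$ in $\ZZ[T]$. Thus $M(\chi_i)^\mu\le M(Q_i)\le e^{\Lambda D}$.
\end{proof}

\begin{thm}\label{thm:exact}
Given an integer system $f$ of size $s$, an integer $K\ge1$ and $0<\delta\le1/2$, one can compute a list of exactly represented zeros of $f$ in time polynomial in $s$, $K$ and $\log(1/\delta)$. With probability at least $1-\delta$, the list contains every isolated zero with $\nu\ge D/K$. This includes every isolated zero with $\mu/(\rho+1)\ge D/K$ or $2^{\kappa-1}\ge D/K$.
\end{thm}
\begin{proof}
Run Algorithm~\ref{alg} independently $\lceil4K\log(K/\delta)\rceil$ times, with $R=2K$, $\varepsilon=1/(4K)$ and $p=\lceil\Lambda K^2\rceil$.

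Let $\xi$ be an isolated zero with $\nu\ge D/K$. The paths of exponent less than $1/(2K)$ contribute at most $D/(2K)$ to the sum in Lemma~\ref{lem:exponents}, and every other path contributes at most $1$. Hence at least $D/(2K)$ paths end at $\xi$ with exponent at least $1/R$. By Theorem~\ref{thm:main}, each run returns a point within $2^{-p}$ of $\xi$ with probability at least $1/(4K)$. Since $\mu\ge\nu$, there are at most $K$ such zeros. With probability at least $1-\delta$, each of them is approximated by some run.

We use the following result of Kannan, Lenstra and Lov\'asz \cite{KLL88}. If the minimal polynomial of an algebraic number has degree at most $K$ and coefficients of at most $L$ bits, then it can be computed in polynomial time from an approximation of the number with error $2^{-C(K^2+KL)}$, where $C$ is an absolute constant. We apply this to each coordinate of each returned point, with the bounds of Lemma~\ref{lem:height}, and select the root closest to the approximation. The point is discarded if no irreducible polynomial within these bounds is found.

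We adjoin the resulting numbers one at a time, using primitive elements $\gamma_i=\gamma_{i-1}+k_i\xi_i$ with integers $0\le k_i\le K^2$. The point is discarded as soon as the degree of the field exceeds $K$. The logarithmic heights of the $\gamma_i$ remain polynomial in $s$ and $K$. Factorization over number fields \cite{Lan85} therefore produces an exact representation in polynomial time. Finally, we evaluate $f$ exactly and keep the point only if it is a zero. By Lemma~\ref{lem:height}, an approximation of an isolated zero with $\nu\ge D/K$ passes all these steps and yields that zero. The last assertion is Lemma~\ref{lem:nu}.
\end{proof}

\begin{rmk}
Every point on the list is a zero of $f$, regardless of the random choices. The list may contain additional zeros, including non-isolated ones. The breadth of a listed zero is obtained by linear algebra over $\QQ(\gamma)$, with no tolerance.
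\end{rmk}

\begin{cor}\label{cor:quadratic}
For a square integer system of quadratic equations of size $s$, a list of exact zeros that contains, with probability at least $3/4$, all isolated zeros with $\operatorname{rank}Df(\xi)\le r$ can be computed in time $2^{O(r)}s^{O(1)}$.
\end{cor}
\begin{proof}
Here $D=2^n$ and $\kappa\ge n-r$. Apply Theorem~\ref{thm:exact} with $K=2^{r+1}$.
\end{proof}

An exponential dependence on $r$ is unavoidable, because the system consisting of $X_i^2-X_i$ for $i\le r$ and $X_i^2$ for $i>r$ has $2^r$ such zeros.

\subsection{Multiplicity and cluster isolation}
Any method that constructs a basis of the local dual space takes time at least $\mu$. Counting samples avoids this.

\begin{thm}\label{thm:mult}
Let $\xi$ be an isolated zero of an integer system of size $s$, with $\mu\ge D/K$. Let $0<\varepsilon,\delta\le1/2$.
\begin{enumerate}
\item Put $r=\exp(-\Lambda K^2/\varepsilon)$. At most $\varepsilon\mu$ paths have an endpoint $\eta$ with $0<\|\eta-\xi\|\le r$. In particular, the other isolated zeros in this ball have total multiplicity at most $\varepsilon\mu$.
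\item Given $K$, a bound $R>\rho$ and the representation of $\xi$ produced by Theorem~\ref{thm:exact}, one can compute $\hat\mu$ such that $|\hat\mu-\mu|\le\varepsilon\mu$ with probability at least $1-\delta$. The time is polynomial in $s$, $K$, $R$, $1/\varepsilon$ and $\log(1/\delta)$.
\end{enumerate}
\end{thm}
\begin{proof}
(1) Fix $i$. The first nonzero Taylor coefficient of $Q_i$ at $\xi_i$ has the form $G(\xi_i)$, where $G=Q_i^{(l)}/l!\in\ZZ[T]$ and $\|G\|_1\le2^D\|Q_i\|_1$. The resultant of $G$ and $\chi_i$ is a nonzero integer. Lemma~\ref{lem:height} therefore gives
\[
|G(\xi_i)|\ge\|G\|_1^{-K}M(\chi_i)^{-D}\ge e^{-\Lambda KD}.
\]
Since $|\xi_i|\le M(\chi_i)$, we also have $|Q_i|\le e^{\Lambda KD}$ on the circle $|T-\xi_i|=1$. By Jensen's formula, $Q_i$ has at most $\Lambda KD/\log(1/r)$ roots with $0<|T-\xi_i|\le r$, counted with multiplicity. By \eqref{eq:divides}, each path in question gives such a root for some $i$. The choice of $r$ bounds the number of these paths by $\varepsilon D/K\le\varepsilon\mu$.

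(2) Theorem~\ref{thm:exact} applies to $\xi$ with $KR$ in place of $K$. Run Algorithm~\ref{alg} with the bound $R$, with $2^{-p}\le r/4$ and with error probability $\varepsilon/K$. Using an approximation of $\xi$, declare a \emph{hit} if a point within $r/4$ of $\xi$ is returned, and a \emph{miss} if no point within $3r/4$ of $\xi$ is returned. In the remaining cases, either answer is allowed. By Theorem~\ref{thm:main} and part (1), the probability of a hit lies between
\[
\frac\mu D-\frac\varepsilon K\qquad\text{and}\qquad(1+\varepsilon)\frac\mu D+\frac\varepsilon K .
\]
By Hoeffding's inequality, the frequency of hits in $O(K^2\varepsilon^{-2}\log(1/\delta))$ runs is within $\varepsilon/K$ of this probability, except with probability $\delta$. Then $D$ times the frequency is within $3\varepsilon\mu$ of $\mu$. It remains to replace $\varepsilon$ by $\varepsilon/3$.
\end{proof}

\subsection{Examples}
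The first two examples show what the bounds gain, and the last two show their limits.

\begin{exm}[Example~\ref{exm:kss} continued]
Theorem~\ref{thm:exact} applies with $K=4$ for every $n$. A bounded number of the $2^n$ paths suffices to find the singular zero exactly, with probability at least $3/4$, in polynomial time. The same holds after any invertible rational affine change of the variables and linear recombination of the equations, because these preserve $D$ and $\kappa$.
\end{exm}

\begin{exm}
Let $f_i=X_i^{d_i}$, where $d_1,\ldots,d_n$ are the first $n$ primes. The origin has $\mu=D$ and depth $\rho=\sum(d_i-1)$, which is polynomial in $n$. The paths satisfy $x_i^{d_i}=tA/(tA-1)$, so they form a single cycle around $t=0$. An endgame that circles the origin until the path closes needs $D\ge2^n$ loops. Algorithm~\ref{alg} runs in polynomial time with $R=\rho+1$.
\end{exm}

\begin{exm}\label{exm:deep}
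For $f=[X_1^2,\,X_2^2-X_1,\ldots,X_n^2-X_{n-1}]^\top$, the origin has $\mu=D=2^n$, $\rho=2^n-1$ and $\nu=1$. Along every path, $x_i$ has order $2^{-i}$ in $t$, so every exponent equals $2^{-n}$. Both inequalities of Lemma~\ref{lem:exponents} are equalities. Thus our method does not allow $\nu$ to be replaced by $\mu$ in Theorem~\ref{thm:exact}.
\end{exm}

\begin{exm}\label{exm:hard}
We adapt the reduction from \textsc{Partition} that is used for resultants (see \cite{GKP13}). Let $k_1,\ldots,k_n$ be positive integers, and let $\eta=0$ or $\eta=2^{-l}$ with $l\ge2$. Consider the system
\[
f_0=X_0\Big(\sum_{i=1}^nk_iX_i+\eta X_0+X_0^2\Big),\qquad f_i=X_i^2-X_0^2\quad(1\le i\le n)
\]
in $n+1$ variables. It has $D=3\cdot2^n$, and it has polynomial size after clearing the denominator. The Jacobian vanishes at the origin. For $u=[0,1,\ldots,1]^\top$, the matrix $D^2f(0)\cdot u$ has determinant $\pm2^n\sum k_i\ne0$. By \cite[Theorems~4 and~5]{LLZ23}, the origin is a deflation-one zero.

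The equations $f_1,\ldots,f_n$ define the reduced union of the lines $X_i=\sigma_iX_0$, where $\sigma\in\{\pm1\}^n$. On such a line, $f_0=X_0^2(\sum k_i\sigma_i+\eta+X_0)$. Hence all zeros are isolated, and the origin has multiplicity
\[
\mu=2^{n+1}+\#\Big\{\sigma\ \Big|\ \sum k_i\sigma_i+\eta=0\Big\}\ \ge\ \frac{2D}3 .
\]
Every function on $\{\pm1\}^n$ is a polynomial of degree at most $n$. So, for $j\ge n$, the ideal $\mm^j$ restricts to all tuples of series of order at least $j$ on these lines. Since $f_0$ has order at most $3$ on each line, $\mm^{n+3}\subset I_f$, and $\rho\le n+2$.

Theorem~\ref{thm:mult} therefore applies with $K=2$ and $R=n+3$. However, for $\eta=0$ the exact value of $\mu$ gives the number of solutions of a \textsc{Partition} instance, which is $\#\mathrm P$-hard to compute. For $\eta=2^{-l}$, the nearest other zero is at distance $2^{-l}$ if the instance has a solution, and at distance at least $3/4$ otherwise. It is thus $\mathrm{NP}$-hard to decide whether the ball of radius $1/2$ isolates a deflation-one zero.

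Finally, the operator $\mathcal A=D^2f(0)\cdot u$ of \cite{LLZ23} does not depend on $\eta$, and the derivatives of $f$ at the origin stay bounded as $l\to\infty$. No radius that depends only on bounds for $\|\mathcal A^{-1}\|$ and these derivatives can exclude all other zeros.
\end{exm}

\section{Conclusion and possible extensions}

For an integer system, the observed exponents of all but an $\varepsilon$-fraction of the homotopy paths settle after a time polynomial in the input size, $1/\varepsilon$ and the required resolution. As a result, singular zeros can be sampled at a cost that depends on their depth but not on their multiplicity. Isolated zeros whose sectional multiplicity is an inverse polynomial fraction of the B\'ezout number can be found exactly in randomized polynomial time. Three questions remain open.

\begin{description}
\item[Zeros of exponential depth] Can an isolated zero be found in time polynomial in $s$ and $D/\mu$ alone? By Example~\ref{exm:deep}, this requires an idea beyond following our paths for a polynomial time.
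\item[Smaller root counts] For sparse systems, most paths of the total degree homotopy may diverge. It would be useful to replace $D$ by a mixed volume. This requires sampling the start solutions, and analogues of Lemmas~\ref{lem:norm} and~\ref{lem:special}.
\item[A practical variant] The parameters of Algorithm~\ref{alg} are fixed in advance for the worst case. An adaptive version could stop when the observed exponents appear stable, and pass deflation-one endpoints to the two-step method of \cite{LLZ23}. We do not know whether the guarantees of Theorem~\ref{thm:main} can be kept for such a rule.
\end{description}

\end{document}
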